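# Sharp Complexity Bounds for Deep Linear Spectral GNNs via the Geometry of the Filter Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Martirosyan et al. (2026) bound the Gaussian complexity of a linear spectral GNN of depth $L$ and order $K$ by summing amplified signal energy over all frequencies. We determine how far this bound can be improved. A polynomial basis divides the spectrum into about $Z\sqrt L$ bands, where $Z$ is the expected number of zeros in $[-1,1]$ of a random polynomial in that basis. From depth two on, the complexity is a maximum over these bands. We give a closed formula that is correct on every graph up to a constant, and the constant is absolute for the monomial, Bernstein and Chebyshev bases. For every basis, the worst-case slack of the earlier bound is asymptotic to $(\pi L)^{1/4}\sqrt Z$. We also find its order, for all $K$ and $L\ge2$, in the four standard bases. The Legendre basis has a transition at $L=\ln K$.

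## 1 Introduction

A spectral GNN learns polynomial filters of the normalized adjacency matrix. All polynomial bases of a given order express the same filters, but a norm constraint on the coefficients selects a different class in each basis. The basis therefore affects generalization.

Martirosyan et al. (2026) quantify this effect in the graph Fourier domain. Their sharpest result bounds the full transductive Gaussian complexity (FTGC) of deep linear networks. It depends on the basis only through the *amplification profile*, the squared row norms of a generalized Vandermonde matrix, and they use this profile to compare bases. They give no lower bound, so it is unclear which of these comparisons hold for the complexity itself.

We show that the missing information is the directions of the Vandermonde rows. As the frequency varies, the normalized row traces a curve on a sphere. A deep linear network can amplify only a short arc of this curve at a time. We prove the following.

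- A two-sided closed formula gives the FTGC on every graph and for all features (Theorem 1).
- A variational quantity determines the worst-case slack of the earlier bound within a factor $\sqrt{\pi/2}$, for every basis and depth. At large depth we obtain the exact constant (Theorem 2).
- For the four standard bases we find this slack up to absolute constants (Theorem 3).
- A bound that sees the basis only through its profile can gain at most a factor $3L^{1/4}$ (Proposition 1).
- The earlier bound can rank two bases in the wrong order by a polynomial factor. A ReLU network can attain it on a graph where the linear network does not (Propositions 2 and 3).

## 2 Related Work

**Complexity bounds for GNNs.** Transductive Rademacher complexity is due to El-Yaniv and Pechyony (2009). Oono and Suzuki (2020) and Esser et al. (2021) bound it for networks with fixed propagation matrices. Lv (2021) and Ju et al. (2023) prove lower bounds on selected instances, also with fixed propagation. The closest work is Martirosyan et al. (2026), whose model and Fourier reduction we use. Our bounds concern learned filters and match on each instance.

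**Random tensors.** The FTGC studied here is the expected injective norm of a Gaussian sum of rank-one tensors. Guédon and Rudelson (2007) bound closely related processes by a second supremum, with a factor logarithmic in the number of terms and exponential in the tensor order. Bandeira et al. (2024) treat general sums of random tensors. These estimates are one-sided. Our formula resembles that of Latała, van Handel and Youssef (2018) for matrices with independent entries, although our entries are strongly dependent.

**Zeros and sharp inequalities.** Edelman and Kostlan (1995) identified the expected number of real zeros with the length of the curve that we use. The zero counts for monomials, cosines and binomial weights are known (Kac, 1943; Dunnage, 1966; Can et al., 2019). Our summation over bands adapts Gallagher's (1967) proof of the large sieve. For the Legendre basis we use Lieb's (1983) sharp Hardy–Littlewood–Sobolev inequality near its endpoint, an idea from Carlen and Loss (1992) and Beckner (1993).

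## 3 Preliminaries

**Notation and Problem Setup.** Let $\hat A=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)U^\top$ be the normalized adjacency matrix of an undirected graph. Let $H\in\mathbb R^{n\times d}$ be the features, and let $\widehat H_i$ be the rows of $U^\top H$.

A *basis* $P=(P_0,\dots,P_K)$ is a basis of the real polynomials of degree at most $K$, where $K\ge1$. We write $\|q\|_P$ for the Euclidean norm of the coefficients of $q$ in this basis. Put
$$v(\lambda)=(P_k(\lambda))_{k=0}^K,\quad M=\|v\|^2,\quad u=v/\|v\|,\quad g_\theta=\langle\theta,v\rangle,\quad p_\theta=\langle\theta,u\rangle .$$
The amplification profile $M$ is positive because the constants lie in the span of $P$.

The class $\mathcal F$ of linear networks with one output feature consists of the vectors
$$f=g_{\theta^{(L-1)}}(\hat A)\cdots g_{\theta^{(0)}}(\hat A)\,H\,W^{(0)}\cdots W^{(L-1)},\qquad \|\theta^{(l)}\|\le1,\quad\|W^{(l)}\|_2\le1 .$$
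Hidden widths are arbitrary. Other norm bounds multiply the complexity and its estimates by their product. We write $a\asymp b$ for equality up to absolute constants, and $a\asymp_Ab$ when the constants depend on $A$.

**The Fourier Bound.** With independent standard Gaussians $\xi_i$, let
$$\mathcal W=\mathbb E\sup_{f\in\mathcal F}\sum_i\xi_if_i ,$$
so that the FTGC equals $\mathcal W/n$. The linear bound of Martirosyan et al. is
$$\mathcal W\le\mathcal B:=\Big(\sum_i\|y_i\|^2\Big)^{1/2},\qquad y_i:=\|v(\lambda_i)\|^L\,\widehat H_i. \tag{1}$$

**Definition 1 (Worst-Case Slack).** $\Delta_P(L)$ is the supremum of $\mathcal B/\mathcal W$ over all graphs and all nonzero feature matrices, of any dimension.

## 4 A Geometric Framework for Polynomial Bases

Let $\ell=\int_{-1}^1\|u'\|\,d\lambda$ be the length of the curve $u$. Let $Z_P$ be the expected number of zeros of $\sum_k\xi_kP_k$ in $[-1,1]$. Edelman and Kostlan (1995, Theorem 3.1) show that $\ell=\pi Z_P$. In particular, $\ell\le\pi K$.

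**Definition 2 (Bands).** Partition $[-1,1]$ into $J=\lceil\pi Z_P\sqrt L\rceil$ intervals $I_1,\dots,I_J$ on which $u$ traces arcs of equal length. Let $Y_j$ be the matrix with rows $y_i$, $\lambda_i\in I_j$. Let $\sigma_1\ge\dots\ge\sigma_J$ be the spectral norms $\|Y_j\|_2$ in decreasing order, with empty bands contributing zero.

The next definition tracks how our constants depend on the basis. The function $\delta$ is the local frequency resolution.

**Definition 3 (Localized Basis).** A basis is *$A$-localized*, for $A\ge1$, if some continuous concave $\delta:[-1,1]\to(0,2]$ satisfies the following.

- (a) $\delta\|v'\|\le A\|v\|$.
- (b) $\int_{-1}^1\big(g_\theta^2+\delta^2(g_\theta')^2\big)\frac{d\lambda}{\delta M}\le A$ for every unit $\theta$.
- (c) For each $x\in[-1,1]$ there is a polynomial $q$ of degree at most $K-1$ with $q(x)\ge\|v(x)\|$, $\|q\|_P\le A$ and $\|(\lambda-x)q\|_P\le A\delta(x)$.

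**Lemma 1 (Localization).** Every basis is $A$-localized for some $A$. The monomial, Bernstein and Chebyshev bases are $A$-localized with one absolute constant $A$, for all $K$.

The proof is in App. A. Multiplying a basis by a constant changes none of $A$, $Z_P$ and $\Delta_P$.

## 5 Main Results: Complexity and Slack

### 5.1 Reduction to a Single Filter

**Lemma 2 (Tied Filters).** For every $L\ge1$,
$$\mathcal W=\mathbb E\sup_{\|\theta\|=1}\Big\|\sum_i\xi_i\,p_\theta(\lambda_i)^L\,y_i\Big\|.$$
Let $S^2=\sup_{\|\theta\|=1}\sum_ip_\theta(\lambda_i)^{2L}\|y_i\|^2$. Then $\mathcal W^2\ge\frac2\pi S^2$. If the $y_i$ are orthogonal, then also $\mathcal W^2\le S^2+(2\sum_i\|y_i\|^4)^{1/2}$.

**Lemma 3 (Bounded Variation).** If $P$ is $A$-localized, $L\ge2$ and $\|\theta\|=1$, then
$$\sum_{j=1}^J\Big(\sup_{I_j}|p_\theta^L|+\int_{I_j}|(p_\theta^L)'|\,d\lambda\Big)\le C_A .$$

The proofs are in App. B and App. C. Lemma 3 says that the whole network has a bounded total gain to distribute among the bands, whatever its depth.

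### 5.2 A Matching Bound on Every Graph

**Theorem 1 (Band Formula).** For every basis, graph, feature matrix and $L\ge1$,
$$\mathcal W\ge\tfrac23\max_j\|Y_j\|_F\ge\frac{2\mathcal B}{3\sqrt J}. \tag{2}$$
If $P$ is $A$-localized and $L\ge2$, then
$$\mathcal W\ \asymp_A\ \max_j\|Y_j\|_F+\max_r\sigma_r\sqrt{\ln(r+1)}. \tag{3}$$

The proof is in App. D. Since $\mathcal B^2=\sum_j\|Y_j\|_F^2$, formula (3) replaces the sum over bands by a maximum, with a logarithmic price for choosing the band. By (2), the gain over (1) is at most $O(K^{1/2}L^{1/4})$ on any instance and in any basis. The condition $L\ge2$ is needed. For $L=d=1$, $\mathcal W$ is the mean norm of a Gaussian vector and is at least $\sqrt{2/\pi}\,\mathcal B$.

Formula (3) can be substituted for (1) in the generalization theorem of Martirosyan et al. App. D also shows that the transductive Rademacher complexity is at least $\max_j\|Y_j\|_F/n$. For balanced splits, (3) therefore determines that complexity within a factor $O_A(\sqrt{\ln(J+1)})$.

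### 5.3 Worst-Case Slack

Define $\kappa_P(L)$ by
$$\frac1{\kappa_P(L)}=\inf_\mu\ \sup_{\|\theta\|=1}\int p_\theta^{2L}\,d\mu ,$$
where $\mu$ ranges over probability measures on $[-1,1]$.

**Theorem 2 (Slack of an Arbitrary Basis).** For every basis and every $L\ge1$,
$$\kappa_P(L)\le\Delta_P(L)^2\le\tfrac\pi2\,\kappa_P(L),$$
and cycles suffice for the lower bound. Moreover,
$$\lim_{L\to\infty}\frac{\Delta_P(L)^2}{\sqrt{\pi L}}=Z_P .$$
If $P$ is $A$-localized and $L\ge2$, then $\Delta_P(L)^2\asymp_AJ\asymp_AZ_P\sqrt L$. In that case the worst squared slack over scalar features is $\asymp_AJ/\ln(J+1)$.

**Theorem 3 (Slack of the Standard Bases).** For all $K\ge3$ and $L\ge2$, the following hold up to absolute constants. Legendre polynomials are normalized by $P_k(1)=1$, as in Martirosyan et al.

| Basis | $\Delta_P(L)^2$ |
|---|---|
| Monomial | $\sqrt L\,\ln K$ |
| Bernstein | $\sqrt{LK}$ |
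| Chebyshev | $\sqrt L\,K$ |
| Legendre, $L\le\ln K$ | $\big(e\ln K/L\big)^{L+1}$ |
| Legendre, $L\ge\ln K$ | $\sqrt L\,K/\sqrt{\ln K}$ |

The proofs are in App. E and App. F. Legendre rows are logarithmically correlated, so a shallow network can amplify many bands together. At bounded depth, each added layer multiplies the squared slack by a factor of order $\ln K$. The bands separate only at $L=\ln K$. This also shows that the constant in (3) cannot be absolute for all bases.

## 6 Design Implications: What the Profile Determines

**Proposition 1 (Same Profile, Small Slack).** For every basis $P$ and every $L\ge1$, there is a basis of the same order and with the same profile $M$ for which $\mathcal W\ge\mathcal B/(3L^{1/4})$ on every instance.

The proof is in App. G. Thus (1) is optimal within a factor $3L^{1/4}$ among bounds that see the basis only through its profile. Together with Theorem 3, the proposition gives two bases with identical profiles whose complexities, on the same graph and features, differ by a factor $\Omega(\sqrt K)$. A comparison of bases must therefore use the angles between Vandermonde rows as well as their norms.

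## 7 Explicit Examples

In this section $L=2$, and the monomial and Chebyshev bases are divided by $\sqrt{K+1}$, so that $\max M=1$. Both proofs are in App. G.

**Proposition 2 (Reversed Ranking).** On the cycle with $n\ge5K^2$ nodes and one-hot features $H=I$,
$$\text{Chebyshev: }\ \mathcal B^2\asymp n,\quad\mathcal W^2\asymp n/K;\qquad\quad\text{monomial: }\ \mathcal B^2\asymp\mathcal W^2\asymp n/\sqrt K .$$

Here (1) rates the Chebyshev class as more complex by a factor of order $K^{1/4}$. It is in fact less complex by that factor.

**Proposition 3 (ReLU Restores the Sum).** For every $K$ there is a union of cycles, with scalar features in $[-1,1]$, on which
$$\mathcal B\le\sqrt n,\qquad\mathcal W\le\sqrt{n\ln(2K+2)/(K+1)}$$
for the Chebyshev basis. With a ReLU after each layer, the width-one networks on the same instance have FTGC at least $1/(15\sqrt n)\ge\mathcal B/(15n)$.

The activation moves energy from many bands to a common frequency, where the second filter passes all of it.

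## 8 Limitations

The formula covers linear networks with one output, and Proposition 3 shows that it fails for ReLU networks. For the Legendre basis we determine the worst-case slack, but the constant in (3) depends on $K$. The features that approach the worst case depend on $L$. Finally, our lower bounds concern the complexity of a class, and a trained model may generalize better than the worst member of its class.

## 9 Conclusions

The complexity of a deep linear spectral GNN is governed by its strongest frequency bands, whose number is set by the expected zeros of a random polynomial in the basis. The bound of Martirosyan et al. uses nearly all the information in the amplification profile. Using the directions of the Vandermonde rows improves it by up to $\Theta(K^{1/2}L^{1/4})$, and no larger improvement is possible.

# Supplementary Materials

## Appendix Organization and Notation

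Sections A–C prove the lemmas, D–F the theorems, and G the propositions. The letters $c,C$ denote positive absolute constants, and $C_A$ depends only on $A$. All may change between occurrences.

The angle $\angle\in[0,\pi/2]$ between two lines is a metric. We use three elementary facts about it.

**Separation.** If $q\ne0$ has degree at most $K-1$, the coefficient vector of $(\lambda-z)q$ is orthogonal to $u(z)$. Evaluating this polynomial at $x$ gives
$$\sin\angle(u(x),u(z))\ge\frac{|x-z|\,|q(x)|}{\|v(x)\|\big(\|(\lambda-x)q\|_P+|x-z|\,\|q\|_P\big)}. \tag{4}$$

**Decay from a peak.** Let $\|\theta\|=1$ and $|p_\theta(x_0)|\ge|p_\theta(x)|$. The triangle inequality gives $\angle(u(x),u(x_0))\le2\angle(u(x),\theta)$, so
$$1-p_\theta(x)^2\ge\tfrac14\sin^2\angle(u(x),u(x_0)). \tag{5}$$

**Short arcs.** If $\theta$ is the midpoint of an arc of $u$ of length at most $L^{-1/2}$, then on that arc
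$$p_\theta^L\ge\cos^L\!\big(\tfrac1{2\sqrt L}\big)\ge\big(1-\tfrac1{8L}\big)^L\ge\tfrac78. \tag{6}$$

## A Proof of Lemma 1 (Localization)

For a fixed basis, take $\delta=1$ and the constant polynomial $q=\|v(x)\|$. Conditions (a)–(c) then hold by compactness. In the three special cases below, $\|\theta\|=1$.

**Chebyshev.** Write $\lambda=\cos\phi$ and take $\delta=K^{-1}\sin\phi+K^{-2}$. Summing $\cos^2k\phi+\cos^22k\phi\ge7/16$ over $0\le k\le K/2$ shows that $M\asymp K$. Since $|T_k'|\le\min(k/\sin\phi,k^2)$, we have $\delta|T_k'|\le2$. This gives (a).

For (b), the measure $d\lambda/(\delta M)$ is at most $C\,d\phi$, and $\int_0^\pi g_\theta^2\,d\phi\le\pi$. Where $\sin\phi\ge1/K$, we have $\delta|g_\theta'|\le2|\partial_\phi g_\theta|/K$, and the square of this has bounded integral by Parseval's identity. The remaining set has $\phi$-measure $O(1/K)$, and there $\delta^2(g_\theta')^2\le4(K+1)$.

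For (c), let $x=\cos\psi$ and $r=\lceil K/2\rceil$. Use the Jackson kernel:
$$F(\omega)=\Big(\frac{\sin(r\omega/2)}{r\sin(\omega/2)}\Big)^4,\qquad q_0(\cos\phi)=F(\phi-\psi)+F(\phi+\psi).$$
Then $\deg q_0\le2(r-1)\le K-1$ and $q_0(x)\ge1$. For $|\omega|\le\pi$,
$$F(\omega)\le\min\{1,(\pi/(r|\omega|))^4\},\qquad|\cos(\omega\pm\psi)-\cos\psi|\le|\omega|\sin\psi+\omega^2/2 .$$
Integrating gives
$$\int_0^\pi q_0^2\,d\phi\le C/K,\qquad\int_0^\pi(\lambda-x)^2q_0^2\,d\phi\le C\delta(x)^2/K. \tag{7}$$
By Parseval's identity, $q=\sqrt{K+1}\,q_0$ satisfies (c).

**Monomial.** Take $\delta=1-|\lambda|+1/K$. Geometric sums give $M\asymp1/\delta$ and $\|v'\|^2\le C\delta^{-3}$, hence (a).

For (b), note that $\delta M\asymp1$. Both $\int|\lambda|^{j+k}d\lambda$ and, for $1\le j,k\le K$, $jk\int\delta^2|\lambda|^{j+k-2}d\lambda$ are at most $C/(j+k+1)$. Hilbert's inequality $\sum_{j,k}|\theta_j\theta_k|/(j+k+1)\le\pi$ gives (b).

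For (c), assume $x\ge0$ by symmetry, and let $r=\lceil1/\delta(x)\rceil\le K$. Put $a_k=\min(k+1,r-k)/r$ for $0\le k<r$ and $a_k=0$ otherwise. Let $q_0=\sum_ka_k\lambda^k$. For $k\le(r-1)/2$ we have $x^k\ge1-k(1-x)\ge1/2$, so $q_0(x)\ge cr$. Also $\|q_0\|_P\le\sqrt r$. The polynomial $(\lambda-x)q_0$ has $r+1$ coefficients $a_{k-1}-xa_k$, each of size at most $2\delta(x)$. Since $\|v(x)\|\asymp\sqrt r$, we can take $q=Cq_0/\sqrt r$.

**Bernstein.** With $z=(1+\lambda)/2$, the $P_k$ are the probabilities of the binomial law $\mathrm{Bin}(K,z)$. Let $\tau=1+\sqrt{Kz(1-z)}$ and $\delta=\tau/K$. The standard estimate $\max_kP_k\le C/\tau$ gives $M\le C/\tau$. Chebyshev's inequality puts mass at least $3/4$ on $O(\tau)$ indices, so $M\ge c/\tau$. Thus $\delta M\asymp1/K$.

Let $E=\sum_k\theta_k^2P_k$. Then $g_\theta^2\le E\le CM$ and $\int E\,d\lambda=2/(K+1)$. Where $Kz(1-z)\ge1$, the identity $\partial_zP_k=\frac{k-Kz}{z(1-z)}P_k$ and Cauchy–Schwarz give $\delta^2(g_\theta')^2\le E$. The remaining set has length $O(1/K)$. On it $\tau\le2$, and $|\partial_zg_\theta|\le2K$ gives $\delta|g_\theta'|\le2$. These estimates prove (a) and (b).

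For (c), let $\zeta=(1+x)/2$ and $\tau=\tau(x)$. Put
$$a_k=\Big(1-\frac{|k-(K-1)\zeta|}{2\tau}\Big)_+\quad(k\in\mathbb Z),\qquad q_0=\sum_{k=0}^{K-1}a_k\binom{K-1}kz^k(1-z)^{K-1-k}.$$
The mean absolute deviation of $\mathrm{Bin}(K-1,\zeta)$ is at most $\tau$, so $q_0(x)\ge1/2$. In the basis of order $K$, the coefficients of $q_0$ and of $(z-\zeta)q_0$ are, respectively,
$$\tfrac kKa_{k-1}+\big(1-\tfrac kK\big)a_k,\qquad\big(\tfrac kK-\zeta\big)a_k+(1-\zeta)\tfrac kK(a_{k-1}-a_k).$$
Both vanish unless $|k-K\zeta|\le3\tau$. In that range $(1-\zeta)k/K\le4\tau^2/K$, so they are $O(1)$ and $O(\delta(x))$. Take $q=Cq_0/\sqrt\tau$. ∎

## B Proof of Lemma 2 (Tied Filters)

The product of the weight matrices ranges over the unit ball of $\mathbb R^d$. By rotational invariance of $\xi$,
$$\mathcal W=\mathbb E\sup_{w,\theta^{(0)},\dots,\theta^{(L-1)}}\sum_i\xi_i\langle y_i,w\rangle\prod_l\langle u(\lambda_i),\theta^{(l)}\rangle ,$$
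with all vectors in unit balls. For fixed $w$, the sum is a symmetric multilinear form in the filters. Banach (1938) proved that the norm of such a form on a Euclidean space equals the supremum of its absolute value at equal unit arguments. Optimizing over $w$ gives the identity.

A centered Gaussian vector $X$ satisfies $(\mathbb E\|X\|)^2\ge\frac2\pi\mathbb E\|X\|^2$. To see this, diagonalize its covariance and use $(\sum a_k\xi_k^2)^{1/2}\ge\sum a_k|\xi_k|$ for probability weights $a_k$. Fixing $\theta$ now gives $\mathcal W^2\ge\frac2\pi S^2$.

If the $y_i$ are orthogonal, Jensen's inequality and $p_\theta^{2L}=\langle\theta^{\otimes2L},u^{\otimes2L}\rangle$ give
$$\mathcal W^2\le S^2+\mathbb E\Big\|\sum_i(\xi_i^2-1)\|y_i\|^2u(\lambda_i)^{\otimes2L}\Big\|\le S^2+\Big(2\sum_i\|y_i\|^4\Big)^{1/2}.\qquad∎$$

## C Proof of Lemma 3 (Bounded Variation)

Use the coordinate $t=\int_{-1}^\lambda dx/\delta(x)$, and write a dot for $d/dt$. If $\delta(x)\le\delta(z)$, concavity gives $|t(x)-t(z)|\le|x-z|/\delta(x)$. So (4) and (c) imply
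$$\sin\angle(u(t),u(t'))\ge\tfrac1{2A}\min\{1,|t-t'|\}. \tag{8}$$
Together with (a) and $\delta\le2$, this gives
$$\tfrac1{2A}\le\|\dot u\|\le A,\qquad\ell\ge\tfrac1{2A},\qquad\ell\sqrt L\le J\le3A\ell\sqrt L. \tag{9}$$

Write $p=p_\theta$ and $a=p^L$. By (a), $|\dot p|\le\delta|g_\theta'|/\|v\|+A|p|$, so (b) gives $\int(p^2+\dot p^2)\,dt\le C_A$. Since $\dot u\perp u$, we also have $|\dot p|\le A\sqrt{1-p^2}$. Let $t_0$ maximize $|p|$ and put $\eta=1/(32A^2)$. By (5) and (8),
$$|p(t)|\le\exp\big(-\eta\min\{1,|t-t_0|^2\}\big).$$

For $|t-t_0|>1$ it follows that
$$\sqrt L|a|+|\dot a|\le Le^{-\eta(L-2)}(p^2+|p\dot p|).$$
For $|t-t_0|\le1$, use $|p|^{(L-1)/2}\sqrt{1-p^2}\le C/\sqrt L$ to get
$$\sqrt L|a|+|\dot a|\le C_A\sqrt L\,e^{-\eta(L-1)|t-t_0|^2/2}.$$
Both right-hand sides have integral at most $C_A$. Hence $\int(\sqrt L|a|+|\dot a|)\,dt\le C_A$.

On each band, $\sup|a|$ is at most the arclength average of $|a|$ plus the variation of $a$. By (9), that average is at most $3A^2\sqrt L\int_{I_j}|a|\,dt$. Summing over $j$ proves the lemma. ∎

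## D Proof of Theorem 1 (Band Formula)

Let $\theta_j$ be the midpoint of the $j$-th arc. By (6), $S\ge\frac78\max_j\|Y_j\|_F$. Lemma 2 then gives (2), because $\frac78\sqrt{2/\pi}>\frac23$.

**Upper bound in (3).** Order the indices in band $j$ by eigenvalue. Let $X_j$ be the largest norm of a partial sum of the vectors $\xi_iy_i$ in this order. Summation by parts in each band and Lemma 3 give, simultaneously for all unit $\theta$,
$$\Big\|\sum_i\xi_ip_\theta(\lambda_i)^Ly_i\Big\|\le C_A\max_jX_j .$$
Doob's inequality gives $\mathbb EX_j\le2\|Y_j\|_F$, and $X_j$ is $\|Y_j\|_2$-Lipschitz in $\xi$. Put $D=\max_r\sigma_r\sqrt{\ln(r+1)}$. Gaussian concentration and a union bound give
$$\Pr\big[\max_j(X_j-\mathbb EX_j)>zD\big]\le\sum_{r\ge1}(r+1)^{-z^2/2}.$$
The right side is integrable over $z\ge2$. Hence $\mathbb E\max_jX_j\le2\max_j\|Y_j\|_F+CD$.

**Lower bound in (3).** Fix $r$ and take the $r$ bands with the largest spectral norms. For each, choose a unit $w_j$ with $\|Y_jw_j\|=\|Y_j\|_2$, and set
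$$G_j=\sum_i\xi_i\,p_{\theta_j}(\lambda_i)^L\langle y_i,w_j\rangle .$$
By Lemma 2, $\mathcal W\ge\mathbb E\max_jG_j$.

Join two of these bands $j\ne k$ if $\sup_{I_j}|p_{\theta_k}|^L>1/2$ or $\sup_{I_k}|p_{\theta_j}|^L>1/2$. By Lemma 3 there are at most $2C_Ar$ edges. Turán's theorem gives an independent set of size $r'\ge r/(1+4C_A)$. For distinct $j,k$ in this set, keeping only the coordinates in band $j$ gives
$$\big(\mathbb E(G_j-G_k)^2\big)^{1/2}\ge\tfrac78\|Y_jw_j\|-\tfrac12\|Y_jw_k\|\ge\tfrac38\sigma_r .$$
Sudakov's inequality yields $\mathcal W\ge c\sigma_r\sqrt{\ln r'}$. By (2), also $\mathcal W\ge\frac23\sigma_r$. Together these give $\sigma_r\sqrt{\ln(r+1)}\le C_A\mathcal W$. ∎

**The Rademacher lower bound.** With $m$ labeled nodes, the transductive Rademacher complexity has prefactor $n/(m(n-m))$. Its signs are nonzero with probability $2m(n-m)/n^2$. Fix the filter attaining $S$, so that the rows $z_i$ of $g_\theta(\hat A)^LH$ satisfy $\sum_i\|z_i\|^2=S^2$. Optimize over $w$, and average over which signs vanish using Jensen's inequality. With uniform signs $\varepsilon_i$, the complexity is then at least $\frac2n\mathbb E\|\sum_i\varepsilon_iz_i\|$. The Khintchine–Kahane inequality, with its optimal constant $1/\sqrt2$, bounds this below by $\sqrt2S/n\ge\max_j\|Y_j\|_F/n$.

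## E Proof of Theorem 2 (Slack of an Arbitrary Basis)

**Comparison with $\kappa$.** Given an instance, let $\mu$ put mass $\|y_i\|^2/\mathcal B^2$ at $\lambda_i$. Then $S^2\ge\mathcal B^2/\kappa$, so Lemma 2 gives $\Delta^2\le\frac\pi2\kappa$.

Conversely, fix $\mu$. The eigenvalues $\cos(2\pi i/n)$ of the $n$-cycle become dense in $[-1,1]$. We can therefore place probability weights $\mu_i$ on them that converge weakly to $\mu$ and satisfy $\max_i\mu_i\to0$. Choose the features so that $y_i=\sqrt{\mu_i}\,e_i\in\mathbb R^n$. Then $\mathcal B=1$, and $\mathcal W^2\le S^2+o(1)$ by Lemma 2. Since $\sum_i\mu_iu(\lambda_i)^{\otimes2L}\to\int u^{\otimes2L}d\mu$, we have $S^2\to\sup_\theta\int p_\theta^{2L}d\mu$. Hence $\Delta^2\ge\kappa$.

**Localized bases.** Suppose that intervals $Q$ cover $[-1,1]$, and that for each $Q$ some unit $\theta$ has $p_\theta^{2L}\ge c_Q>0$ on $Q$. Then $c_Q\,\mu(Q)\le\sup_\theta\int p_\theta^{2L}d\mu$, so
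$$\kappa\le\sum_Q1/c_Q. \tag{10}$$
With (6), this gives $\kappa\le2J$ for every basis. If $P$ is $A$-localized and $L\ge2$, put mass $1/J$ at one point of each band. Lemma 3 gives $\kappa\ge J/C_A$. Also $J\asymp_AZ_P\sqrt L$ by (9).

For scalar features, $\|Y_j\|_F=\|Y_j\|_2$, so (3) gives $\mathcal W\asymp_AD$. Furthermore,
$$\mathcal B^2=\sum_r\sigma_r^2\le D^2\sum_{r\le J}\frac1{\ln(r+1)}\le\frac{CD^2J}{\ln(J+1)}.$$
This order is attained on a long cycle by giving every band the same energy.

**The limit, from below.** Fix $P$ and parametrize $u$ by arclength $s\in[0,\ell]$. By Lemma 1 and (8), $u$ is a smooth embedding into projective space. So for each $\epsilon>0$ there is $r_0\in(0,\pi/4)$ such that $\angle(u(s),u(s'))\le2r_0$ implies $|s-s'|\le(1+\epsilon)\angle(u(s),u(s'))$.

For $r\le r_0$, the set $\{s:\angle(u(s),\theta)\le r\}$ therefore has measure at most $2(1+\epsilon)r$. Integrating over level sets gives, for every unit $\theta$,
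$$\int_0^\ell p_\theta^{2L}\,ds\le2(1+\epsilon)\int_0^{\pi/2}\cos^{2L}r\,dr+\ell\cos^{2L}r_0=(1+\epsilon+o(1))\sqrt{\pi/L}.$$
Taking $\mu=ds/\ell$ and then $\epsilon\to0$ shows that $\Delta^2\ge\kappa\ge(1-o(1))Z_P\sqrt{\pi L}$.

**The limit, from above.** Let $h=L^{-1/4}$, and extend $u$ to $[-h,\ell+h]$ by its endpoint values. Let $\nu$ be the law of $u(s)$ for $s$ uniform on this interval. For any instance, define the seminorm
$$N(\xi)^2=\int\Big\|\sum_i\xi_ip_\theta(\lambda_i)^Ly_i\Big\|^2d\nu(\theta).$$
Then $\mathbb EN\le\mathcal W$. The extended curve has speed at most one, so
$$\mathbb EN^2\ge\frac{\mathcal B^2}{\ell+2h}\int_{-h}^h\cos^{2L}r\,dr=\frac{(1-o(1))\,\mathcal B^2}{Z_P\sqrt{\pi L}}.$$

Lemma 3 and (2) give $\sum_i|p_\theta(\lambda_i)|^L\|y_i\|^2\le C_A\mathcal W^2$. Lemma 3 applied to the filter $u(\lambda_i)$ gives $\int|p_\theta(\lambda_i)|^Ld\nu(\theta)\le C_Ah$. By Cauchy–Schwarz, $N(\xi)^2\le C_Ah\,\mathcal W^2\|\xi\|^2$. The Gaussian Poincaré inequality now yields $\mathbb EN^2\le(1+C_Ah)\mathcal W^2$. None of the error terms depends on the instance, so $\Delta^2\le(1+o(1))Z_P\sqrt{\pi L}$. ∎

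## F Proof of Theorem 3 (Slack of the Standard Bases)

For the first three bases, (9) gives $Z_P\asymp\int d\lambda/\delta$. With the choices of App. A, this is of order $\ln K$, $\sqrt K$ and $K$, respectively. Theorem 2 gives the first three rows.

For the Legendre basis it suffices to estimate $\kappa$. We may assume that $K$ is large, because Lemma 1 and Theorem 2 cover any finite set of orders. Write $T=\ln K$ and $\lambda=\cos\phi$. Since $P_k(-\lambda)=(-1)^kP_k(\lambda)$, it suffices to cover $\phi\in[0,\pi/2]$ when applying (10).

**Step 1: the kernel.** Put $b_k(\phi)=\sqrt{\pi\sin\phi}\,P_k(\cos\phi)$ and $b=(b_0,\dots,b_K)$, so that $u=b/\|b\|$. We use the generating function $\sum_kr^kP_k(x)=(1-2rx+r^2)^{-1/2}$ and the product formula
$$P_k(\cos\phi)P_k(\cos\psi)=\frac1\pi\int_0^\pi P_k(\cos\phi\cos\psi+\sin\phi\sin\psi\cos\omega)\,d\omega .$$
For $0<r<1$ they give
$$\sum_{k\ge0}r^kb_k(\phi)b_k(\psi)=r^{-1/2}\Psi(\epsilon_r), \tag{11}$$
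where
$$\Psi(\epsilon)=\int_0^\pi\frac{d\omega}{\sqrt{\epsilon^2+4\sin^2(\omega/2)}},\qquad\epsilon_r^2=\frac{(1-r)^2/r+4\sin^2\frac{\phi-\psi}2}{\sin\phi\sin\psi}.$$
The function $\Psi$ is decreasing. It satisfies $\Psi(\epsilon)\le\pi/\epsilon$ and $\Psi(\epsilon)=\ln_+(1/\epsilon)+O(1)$.

Bernstein's inequality (Szegő, 1975, Theorem 7.3.3) says that $b_k^2\le2/k$ for $k\ge1$. For $r=1-1/K$, the left side of (11) therefore differs from $\langle b(\phi),b(\psi)\rangle$ by at most $4$. Hence, for $\phi,\psi\in[a,2a]\subset[1/K,\pi/2]$,
$$\langle b(\phi),b(\psi)\rangle=\ln\frac a{|\phi-\psi|+1/K}+O(1). \tag{12}$$
Below we use the dyadic blocks $D_j=[a_j,2a_j]$, where $a_j=2^{-j-1}\pi$ and $j\ge1$.

**Step 2: the length, and the upper bound for $L\ge T$.** On $(0,\pi/2]$ we have $|\partial_\phi P_k(\cos\phi)|\le\min\{k,C\sqrt{k/\phi}\}$. The first bound is Bernstein's inequality for trigonometric polynomials. The second follows from Szegő (1975, Theorem 7.32.2) applied to $P_k'=\frac{k+1}2P_{k-1}^{(1,1)}$.

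If $K\phi$ exceeds a large constant, (12) gives $M\ge c\ln(K\phi)/\phi$. Otherwise $P_k(\cos\phi)\ge1-k\phi$ gives $M\ge cK$. In both cases $\|\partial_\phi u\|\le\|\partial_\phi v\|/\|v\|\le CK/\sqrt{\ln(2+K\phi)}$. So the part of the curve with $\phi\le\min\{x/K,\pi/2\}$ has length at most
$$Cx/\sqrt{\ln(2+x)}. \tag{13}$$
In particular $\ell\le CK/\sqrt T$, and $\kappa\le2J\le CK\sqrt{L/T}$ for $L\ge T$.

**Step 3: the upper bound for $2\le L\le T$.** Let $N=\lceil C_1e^L\rceil$, with $C_1$ a large constant. Cut each block with $Ka_j\ge N$ into $N$ equal intervals $Q$, and put $t_j=\ln(Ka_j)\in[L,T]$. Let $\bar b$ be the average of $b$ on $Q$. By (12), for $\phi\in Q$,
$$\langle b(\phi),\bar b\rangle\ge L,\qquad\|\bar b\|^2\le L+C,\qquad\|b(\phi)\|^2\le t_j+C .$$
Thus $\theta=\bar b/\|\bar b\|$ has $p_\theta^{2L}\ge c(L/t_j)^L$ on $Q$. Since $t_j\le T-(j-1)\ln2$, these intervals contribute to (10) at most
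$$Ce^L\sum_j(t_j/L)^L\le C(eT/L)^L\sum_{j\ge0}2^{-jL/T}\le C(eT/L)^{L+1}.$$
The uncovered part has $\phi\le2N/K$. By (13), its length is at most $Ce^L/\sqrt L$, so by (6) it contributes at most $Ce^L$. Hence $\kappa\le C(eT/L)^{L+1}$.

**Step 4: the lower bound for $2\le L\le T$.** Let $R=\lceil T/(4L)\rceil$. Let $\mu_j$ be the uniform probability measure on $D_{2j-1}$, and put $\mu=\sum_{j=1}^R\mu_j$. By (12), on the support of $\mu$,
$$\|b\|^2\ge T\big(1-\tfrac1{2L}\big)-C\ge Te^{-C/L}. \tag{14}$$

Put $\beta=2L/(2L-1)$. Take $h$ with $\|h\|_{L^\beta(\mu)}=1$, and let $h_j=\|h\|_{L^\beta(\mu_j)}$. Since $\beta\le2$, we have $\sum_jh_j^2\le1$. For unit $\theta$, Cauchy–Schwarz and (11) with $r\uparrow1$ give
$$\Big(\int h\langle\theta,b\rangle\,d\mu\Big)^2\le\sum_{k\le K}\Big(\int hb_k\,d\mu\Big)^2\le\iint|h(\phi)h(\psi)|\,\Psi(\epsilon_1)\,d\mu\,d\mu .$$
Between the supports of $\mu_j$ and $\mu_k$, for $j\ne k$, we have $\Psi(\epsilon_1)\le C2^{-|j-k|}$. These pairs contribute at most $C\sum_{j,k}2^{-|j-k|}h_jh_k\le C$.

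Within one block, rescaled to $[0,1]$, we have
$$\Psi(\epsilon_1)\le\ln\frac C{|x-x'|}\le\frac Le\Big(\frac C{|x-x'|}\Big)^{1/L}.$$
Lieb's (1983) inequality on $\mathbb R$ states that, for $0<\alpha<1$,
$$\iint\frac{|h(x)h(x')|}{|x-x'|^\alpha}\,dx\,dx'\le\pi^{\alpha-1/2}\frac{\Gamma(\frac{1-\alpha}2)}{\Gamma(1-\frac\alpha2)}\,\|h\|_{2/(2-\alpha)}^2 .$$
The constant equals $1$ at $\alpha=0$ and is smooth on $[0,1/2]$. For $\alpha=1/L$ it is therefore at most $e^{C/L}$, and the exponent $2/(2-\alpha)$ equals $\beta$. So block $j$ contributes at most $(L/e)e^{C/L}h_j^2$.

The whole double integral is thus at most $(L/e)e^{C/L}$. By duality, $\int\langle\theta,b\rangle^{2L}d\mu\le C(L/e)^L$. With (14),
$$\int p_\theta^{2L}\,d\mu\le C\big(L/(eT)\big)^L. \tag{15}$$
Since $\mu$ has mass $R\ge T/(4L)$, we get $\kappa\ge c(eT/L)^{L+1}$.

**Step 5: the lower bound for $L\ge T$.** Legendre orthogonality gives $\|q\|_P^2\le CK\int_0^\pi q^2\,d\phi$ whenever $\deg q\le K$. So the polynomial $q_0$ in (7) satisfies $\|q_0\|_P\le C$ and $\|(\lambda-x)q_0\|_P\le C/K$. On $D_1$, (12) gives $M\le CT$.

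Let $\phi_0$ maximize $|p_\theta|$ on $D_1$. By (4) and (5), on $D_1$,
$$p_\theta^2\le\exp\big(-cT^{-1}\min\{1,K^2|\phi-\phi_0|^2\}\big).$$
The set $|\phi-\phi_0|\le1/K$ therefore contributes at most $CK^{-1}\sqrt{T/L}$ to $\int p_\theta^{2L}d\mu_1$.

Elsewhere, $p_\theta^{2L}\le e^{-c(L-L_0)/T}p_\theta^{2L_0}$, where $L_0=\lfloor T\rfloor$. By (15), $\int p_\theta^{2L_0}d\mu_1\le Ce^{-L_0}\le C/K$. This part also contributes at most $CK^{-1}\sqrt{T/L}$. Hence $\kappa\ge cK\sqrt{L/T}$. ∎

## G Proofs of Propositions 1–3

**Proposition 1.** The polynomial $M$ is positive on $\mathbb R$ and has degree $2K$. Pairing its conjugate roots gives $M=a^2+b^2$, with real polynomials $a,b$ of degree at most $K$. For $\epsilon=1/(2L)$, put
$$\tilde v=\big(\sqrt{1-\epsilon}\,a,\ \sqrt{1-\epsilon}\,b,\ \sqrt\epsilon\,v\big)\in\mathbb R^{K+3}.$$
This is an injective linear image of $v$, so its values span a subspace of dimension $K+1$. Orthonormal coordinates on that subspace define a basis with profile $\|\tilde v\|^2=M$.

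The projection of $(\cos\omega,\sin\omega,0)$ onto the subspace is an admissible filter. At every frequency, the average of its $p^{2L}$ over $\omega$ is
$$(1-\epsilon)^L\binom{2L}L4^{-L}\ge\frac1{4\sqrt L}.$$
So the new basis has $\kappa\le4\sqrt L$, and Theorem 2 gives $\Delta^2\le2\pi\sqrt L<9\sqrt L$. ∎

**Proposition 2.** The $y_i$ are orthogonal and have norm at most one. By Lemma 2,
$$\tfrac2\pi S^2\le\mathcal W^2\le S^2+\sqrt{2n}\le S^2+n/K .$$
Since $n>4K$, the sums over the spectrum equal integrals:
$$\mathcal B^2=\frac n\pi\int_0^\pi M^2\,d\phi,\qquad S^2=\sup_{\|\theta\|=1}\frac n\pi\int_0^\pi g_\theta^4\,d\phi .$$

For the Chebyshev basis, $M\asymp1$, $|g_\theta|\le1$ and $\int_0^\pi g_\theta^2\,d\phi\le\pi/(K+1)$. The filter $\theta=u(1)$ has $g_\theta\ge1/2$ for $\phi\le1/K$. So $\mathcal B^2\asymp n$ and $S^2\asymp n/K$.

For the monomial basis, $M\le\min\{1,1/(K\sin^2\phi)\}$, so $\mathcal B^2\le Cn/\sqrt K$. The filter $\theta=u(1)$ has $g_\theta\ge\cos^K\phi\ge1/2$ for $\phi\le K^{-1/2}$, so $S^2\ge cn/\sqrt K$. The inequality $\mathcal W\le\mathcal B$ completes the proof. ∎

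**Proposition 3.** Take $K+1$ cycles of length $N=4(K+1)$. On cycle $j=0,\dots,K$, use the feature $x_j(k)=\cos(k\phi_j)$, where $\phi_j=2\pi(2j+1)/N$. This is an eigenvector with eigenvalue $\cos\phi_j$, mean zero and squared norm $N/2$. Hence $\mathcal B\le\sqrt n$.

The points $\cos\phi_j$ are the Chebyshev nodes, so discrete orthogonality gives
$$\tfrac12\|\theta\|^2\le\sum_jg_\theta(\cos\phi_j)^2\le\|\theta\|^2. \tag{16}$$
By Lemma 2 and (16), $\mathcal W\le\sqrt{N/2}\;\mathbb E\max_j|\xi_j|\le\sqrt{N\ln(2K+2)}$.

For the ReLU network, fix both weights to $1$ and the second filter to $u(1)$. This filter preserves the mean on each cycle. The vector $(x_j)_+$ has mean at least $1/4$, because $x_j$ has mean zero and $|x_j|\ge x_j^2$. Hence
$$z_j=\big(g_{u(1)}(\hat A)(x_j)_+\big)_+$$
has mean at least $1/4$ on cycle $j$, and $\|z_j\|\ge\sqrt N/4$.

By (16), the first filter can take any values $c_j\in\{0,(2K+2)^{-1/2}\}$ at the nodes $\cos\phi_j$. The output is then $\sum_jc_jz_j$. Choose $c_j\ne0$ exactly when $\langle\xi,z_j\rangle>0$. This gives
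$$\mathbb E\sup_f\langle\xi,f\rangle\ge\frac{K+1}{\sqrt{2K+2}}\cdot\frac{\sqrt N}{4\sqrt{2\pi}}=\frac{\sqrt n}{8\sqrt\pi}\ge\frac{\sqrt n}{15}.\qquad∎$$
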